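\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Minimax Is Harder than Minimization in the Spectral Norm:\\ Rank-Free Lower Bounds and an Optimal Orthogonal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal updates minimize functions that are smooth in the spectral norm at rates that do not depend on the matrix size. We ask which rank-free rates are possible for convex--concave minimax problems. First, the classical $\mathcal O(1/\epsilon)$ complexity is impossible: every randomized algorithm needs $\widetilde\Omega(\epsilon^{-2})$ exact gradients, although $\mathcal O(\epsilon^{-1})$ suffice both for spectral minimization and for Euclidean minimax problems. Second, when the primal function is smooth and the noise has nuclear-norm standard deviation at most $\sigma$ at each point, the sample complexity is $\widetilde\Theta(L^5\sigma^2\epsilon^{-7})$. The corresponding rate $N^{-1/7}$ is attained by a single-loop method with orthogonal updates that knows neither $L$, nor $\sigma$, nor the horizon. Third, the largest gradient bias that permits polynomial rank-free complexity is $\widetilde\Theta(\epsilon^2/L)$. All lower bounds come from one explicit function, and they also hold on cubes in the $\ell_\infty$ norm.
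\end{abstract}

\section{Introduction}

Adversarial training, robust learning and generative modeling lead to minimax problems whose variables are matrices. In the Euclidean norm, the complexity of the smooth convex--concave case is well understood. Mirror-Prox reaches accuracy $\epsilon$ with $\mathcal O(1/\epsilon)$ exact gradients or $\mathcal O(1/\epsilon^2)$ stochastic ones \citep{nem04,jnt11}.

Muon \citep{muon} replaces the gradient by its polar factor, which amounts to working in the spectral norm. The theoretical benefit is a \emph{rank-free} guarantee. A convex function that is $L$-smooth in this norm can be minimized over the unit spectral ball with $\mathcal O(L/\epsilon)$ gradients, whatever the matrix size \citep{fw56,pethick,kovalev}. Euclidean guarantees instead pay for the Frobenius radius $\sqrt r$ of this ball, where $r$ is the largest possible rank.

Zhai et al.\ \citep{zhai} brought orthogonal updates to minimax optimization, with the goal of a single-loop, parameter-free method with an optimal rate. Their bounds grow polynomially with $r$. Their condition number also contains the rank, because spectral smoothness and Frobenius strong concavity force $L/\mu$ to be at least the dual rank (Remark~\ref{rem:rank}). It is therefore unclear whether the benefit of orthogonalization survives the arrival of a second player.

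\begin{tcolorbox}[colback=gray!5,colframe=black!70]
\textbf{What is the best rank-free rate for smooth minimax optimization, and does a single-loop, parameter-free method with orthogonal updates attain it?}
\end{tcolorbox}

\subsection{Main Contribution}

We study convex--concave problems on spectral balls. We drop strong concavity and keep its main consequence, smoothness of the primal function. Lower bounds for this class also apply to the class of all smooth convex--concave problems.

\begin{itemize}
\item \textbf{There is no rank-free $1/T$ rate.} Even with exact values and gradients, every randomized algorithm needs $\widetilde\Omega(L^2/\epsilon^2)$ queries (Theorem~\ref{thm:exact}). This is the product of the costs of the two players' own optimization problems. It holds although the dual player has a single strategy that is optimal against every primal point.
\item \textbf{The optimal stochastic rate is $N^{-1/7}$.} The sample complexity is $\widetilde\Theta(L^5\sigma^2/\epsilon^7)$ for every noise level $\sigma\ge\epsilon^2/L$ (Theorem~\ref{thm:noise}). Orthogonal descent--ascent with stepsizes $t^{-1}$ and $t^{-2/3}$ attains the rate without any problem constant (Theorem~\ref{thm:upper}).
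\item \textbf{Gradients must be accurate to order $\epsilon^2$.} A bias of $\epsilon^2/(256L)$ is tolerable, and the complexity at that bias is $\widetilde\Theta(L^3/\epsilon^3)$. A bias larger by more than a logarithmic factor makes the complexity superpolynomial (Theorem~\ref{thm:bias}).
\end{itemize}

\begin{table}[h]\small\centering
\caption{Dimension-free complexity on unit balls for small $\epsilon$. Each column measures smoothness, noise and bias in its own geometry. A tilde hides powers of $\ln(L/\epsilon)$.}\label{tab}
\begin{tabular}{lccc}
\toprule
& Spectral minimization & Euclidean minimax & \textbf{Spectral minimax (this paper)}\\
\midrule
Exact gradients & $\widetilde\Theta(L/\epsilon)$ & $\Theta(L/\epsilon)$ & $\widetilde\Omega(L^2/\epsilon^2)$, \ $\mathcal O(L^3/\epsilon^3)$\\
Stochastic gradients & $\mathcal O(L\sigma^2/\epsilon^3)$ & $\Theta(\sigma^2/\epsilon^2)$ & $\widetilde\Theta(L^5\sigma^2/\epsilon^7)$\\
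Tolerable bias & $\Theta(\epsilon)$ & $\Theta(\epsilon)$ & $\widetilde\Theta(\epsilon^2/L)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparisons with Prior Approaches}

Table~\ref{tab} places our results next to the known rates for spectral minimization \citep{fw56,gn15,hl16} and Euclidean minimax problems \citep{nem04,jnt11,ox21}. To our knowledge, the best previous exact-gradient lower bounds for our problem were of order $1/\epsilon$, inherited from these two special cases \citep{gn15,ox21}. Mirror-Prox with the Frobenius distance needs $\mathcal O(rL/\epsilon)$ gradients on spectral balls. Theorem~\ref{thm:exact} shows that no method can replace this factor $r$ by $r^{o(1)}$.

AdaSGDA \citep{zhai} is the closest algorithm to ours. It allows a nonconvex primal variable, and its guarantee depends on the rank and uses a known horizon. We assume convexity, and obtain a rank-free, anytime guarantee with a matching lower bound.

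\section{Preliminaries}

\subsection{Problem Model}

Let $\B_X\subset\R^{m_x\times n_x}$ and $\B_Y\subset\R^{m_y\times n_y}$ be the unit balls of the spectral norm. Other radii are handled by rescaling. We consider
\[
\min_{X\in\B_X}\Phi(X),\qquad \Phi(X):=\max_{Y\in\B_Y}f(X,Y),
\]
and write $\Phi_*$ for the optimal value. An algorithm may be randomized. It adaptively queries an oracle at points of $\B_X\times\B_Y$ and returns some $\widehat X\in\B_X$. Its computations between queries are unrestricted.

\textbf{Notations.} The spectral, nuclear and Frobenius norms are $\|\cdot\|_\op$, $\|\cdot\|_*$ and $\|\cdot\|_F$. After transposing, we may assume that no matrix has more rows than columns, and we let $r=\max\{m_x,m_y\}$. We write $w_+$ for the coordinatewise positive part of a vector, $\one$ for the all-ones vector, and $[n]=\{1,\dots,n\}$.

\subsection{Orthogonal Updates}

For a matrix with reduced singular value decomposition $G=U\Sigma V^\top$, let $\Orth(G)=UV^\top$. This matrix maximizes $\langle G,\cdot\rangle$ over the unit spectral ball. Hence, for every $H$ and every $W$ with $\|W\|_\op\le1$,
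\begin{equation}\label{eq:orth}
\langle H,\Orth(G)-W\rangle\ge-2\|G-H\|_*.
\end{equation}

\section{Algorithm Development}

\begin{algorithm}[h]
\caption{Two-Timescale Orthogonal Descent--Ascent}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $X_1\in\B_X$, $Y_1\in\B_Y$, and a batch constant $B>0$ (default $B=1$).
\FOR{$t=1,2,\dots$}
\STATE Set $\alpha_t=t^{-1}$, $\beta_t=t^{-2/3}$ and $b_t=\lceil Bt^{4/3}\rceil$.
\STATE Let $(G^X_t,G^Y_t)$ be the average of $b_t$ oracle answers at $(X_t,Y_t)$.
\STATE $X_{t+1}=(1-\alpha_t)X_t-\alpha_t\Orth(G^X_t)$.
\STATE $Y_{t+1}=(1-\beta_t)Y_t+\beta_t\Orth(G^Y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines three familiar ingredients.

\textbf{Orthogonal Steps with Weight Decay.} Each update is a Frank--Wolfe step on a spectral ball \citep{pethick,kovalev}. Its length does not depend on the size of the gradient, so the stepsizes need not involve $L$.

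\textbf{Separated Time Scales.} A dual suboptimality $\Delta$ perturbs the primal gradient by up to $\sqrt{2L\Delta}$. The dual player must therefore reach accuracy $\epsilon^2/L$, and it moves faster, as in \citep{ljj20,zhai}. The relation $\alpha_t^2=\beta_t^3$ balances its own error against the drift of its target.

\textbf{Growing Batches.} The batch size keeps the sampling error of order $\beta_t$, as in stochastic Frank--Wolfe \citep{hl16}.

\section{Theoretical Analysis}

\subsection{Technical Challenges}

The main work is in the lower bounds. We need a convex--concave function that reveals its coordinates in order, and whose length $n$ is much larger than its smoothness constant $\widetilde{\mathcal O}(1/\theta)$.

\begin{itemize}
\item \textbf{Long chains are not smooth.} In the $\ell_\infty$ norm, the smoothness constants of the links of a chain add up. This limits the usual bilinear chain to length $\widetilde{\mathcal O}(1/\theta)$.
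\item \textbf{Smoothed chains leak.} The penalty $\|w_+\|_p^2/(2\theta)$ with $p\approx\ln n$ is smooth enough. However, once its gradient has total mass $M$, every coordinate can violate its constraint by about $\theta M$ at almost no cost. A signal of size $\theta$ can then travel far ahead along the chain.
\item \textbf{The algorithm chooses where the mass is.} It can load any single penalty by its choice of query. We give each player a second penalty, arranged so that \emph{the two cannot both be loaded while the signal is present}. One of them carries mass $\mathcal O(\theta)$, so one player's leak is only $\mathcal O(\theta^2)$. A third penalty then makes the other player's leak decay with distance.
\end{itemize}

\subsection{Assumptions}

\begin{assumption}[Joint smoothness]\label{a1}
The function $f$ is differentiable on the whole space, convex in $X$ and concave in $Y$. For $Z\in\{X,Y\}$,
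\[
\|\nabla_Zf(X,Y)-\nabla_Zf(X',Y')\|_*\le L\big(\|X-X'\|_\op^2+\|Y-Y'\|_\op^2\big)^{1/2}.
\]
\end{assumption}

\begin{assumption}[Smooth primal function]\label{a2}
The function $\Phi$ is differentiable on the whole space, and $\|\nabla\Phi(X)-\nabla\Phi(X')\|_*\le L\|X-X'\|_\op$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{a3}
At each query the oracle uses fresh randomness to return $(G^X,G^Y)$. For $Z\in\{X,Y\}$ and $\zeta^Z=G^Z-\E G^Z$,
\[
\|\E G^Z-\nabla_Zf\|_*\le\xi,\qquad \Tr\big[(\E\,\zeta^Z(\zeta^Z)^\top)^{1/2}\big]\le\sigma.
\]
\end{assumption}

\begin{remark}\label{rem:rank}
Suppose that $f$ is also $\mu$-strongly concave in the Frobenius norm, as in \citep{zhai}. If $O$ has orthonormal rows, then
\[
\mu m_y\le\langle\nabla_Yf(X,Y)-\nabla_Yf(X,Y+O),O\rangle\le L.
\]
So a bound that grows with $L/\mu$ cannot be rank-free, which is why we use Assumption~\ref{a2}. The noise condition is a pointwise version of the one in \citep{asgo}. A Frobenius variance bound $\kappa^2$ implies it with $\sigma=\sqrt r\,\kappa$.
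\end{remark}

\subsection{Theoretical Results}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} satisfies, for every $T\ge1$,
\[
\E\,\Phi(X_{T+1})-\Phi_*\le\frac{60\,(L+\sigma/\sqrt B)}{T^{1/3}}+6\sqrt{L\xi}+2\xi.
\]
It makes at most $T+BT^{7/3}$ queries. If $\sigma=0$, the bound also holds with $b_t\equiv1$.
\end{theorem}

With an unbiased oracle and the default $B=1$, the error after $N$ queries is thus $\mathcal O((L+\sigma)N^{-1/7})$.

Let $\mathsf N(\epsilon,\sigma,\xi)$ be the least $N$ such that, for all matrix sizes, some algorithm with at most $N$ queries guarantees $\E\,\Phi(\widehat X)-\Phi_*\le\epsilon$ under Assumptions~\ref{a1}--\ref{a3}. Below, $c_0,c,C$ are positive absolute constants, $0<\epsilon\le c_0L$, and $\Lambda=\ln(L/\epsilon)$.

\begin{theorem}[Exact gradients]\label{thm:exact}
We have
\[
\mathsf N(\epsilon,0,0)\ge\frac{c\,L^2}{\epsilon^2\Lambda^2}.
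\]
This holds even if the oracle also returns the value of $f$, and with matrices of size polynomial in $L/\epsilon$.
\end{theorem}

\begin{theorem}[Stochastic gradients]\label{thm:noise}
For every $\sigma\ge\epsilon^2/L$,
\[
\frac{c\,L^5\sigma^2}{\epsilon^7\Lambda^8}\le\mathsf N(\epsilon,\sigma,0)\le\frac{C\,L^5\sigma^2}{\epsilon^7}.
\]
\end{theorem}

\begin{theorem}[Biased gradients]\label{thm:bias}
(i) If $\xi\le\epsilon^2/(256L)$, then
\[
\frac{c\,L^4\xi}{\epsilon^5\Lambda^4}\le\mathsf N(\epsilon,0,\xi)\le\frac{C\,L^3}{\epsilon^3}.
\]
(ii) If $C\Lambda\epsilon^2/L\le\xi\le\epsilon$, then $\mathsf N(\epsilon,0,\xi)\ge\exp(cL\xi/\epsilon^2)$.
\end{theorem}

\begin{remark}
The hard functions depend only on the diagonals of $X$ and $Y$. The lower bounds therefore also hold on cubes in the $\ell_\infty$ norm. They extend to the duality gap and to $\|\nabla\Phi(\widehat X)\|_*$, since both are at least $\frac12(\Phi(\widehat X)-\Phi_*)$. In every hard instance the best response $Y^*(X)$ can be taken constant. Thus the difficulty is present even when the dual player has no moving target to track.
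\end{remark}

\section{Conclusions and Limitations}

In the spectral norm, a second player makes smooth optimization polynomially harder. For problems with a smooth primal function, we determined the rank-free sample complexity and the tolerable bias up to logarithms. A simple two-timescale orthogonal method is optimal for both.

With exact gradients, we only locate the exponent between $2$ and $3$. Our upper bounds use Assumption~\ref{a2}, so the full convex--concave class may be harder still. The stochastic lower bound uses a noise covariance that depends on the query. We do not claim it for a fixed dominating covariance, or for the mean-square smooth samples assumed in \citep{zhai}.

\appendix

\section{Related Works}

\textbf{Minimax Optimization.} Sharp Euclidean bounds have recently been obtained for several nonconvex minimax classes \citep{pzl,zhou}. In the $\ell_\infty$ norm, Sherman \citep{sherman} obtains a $\widetilde{\mathcal O}(1/\epsilon)$ rate for bilinear box--simplex games by building a regularizer from the entries of the matrix. Theorem~\ref{thm:exact} rules out such a rate for general smooth games on two cubes.

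\textbf{Orthogonal Update Techniques.} Frank--Wolfe steps for games have been analyzed asymptotically \citep{hough}, under additional curvature or polytope structure \citep{gidel}, and in terms of Euclidean problem constants \citep{gsh26,gs26}. Tao et al.\ \citep{tao} prove matching bounds for SignSGD and Muon in nonconvex minimization.

\textbf{Lower-Bound Techniques.} We use several known devices. Linear offsets and $\ell_p$ smoothing with $p\approx\ln n$ come from \citep{gn15}. Bilinear difference chains appear in \citep{ox21}, and robust zero-chains in \citep{cdhs}. Revealing new coordinates only with small probability is the idea of \citep{arj}, and we combine it with a randomly truncated telescoping sum \citep{rg}. The new ingredients are the function \eqref{eq:g} and Lemma~\ref{lem:tail}.

\section{Supporting Lemmas}

\begin{lemma}[Batching]\label{lem:batch}
The average $\bar G^Z$ of $b$ answers at one point satisfies $\E\|\bar G^Z-\nabla_Zf\|_*\le\xi+\sigma/\sqrt b$.
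\end{lemma}

\begin{proof}
Let $V=(\E\,\zeta\zeta^\top)^{1/2}$, and let $\bar\zeta$ be the averaged noise. Its columns lie in the range of $V$ almost surely, so $\|\bar\zeta\|_*\le\|V^{1/2}\|_F\|(V^\dagger)^{1/2}\bar\zeta\|_F$. The square of the first factor is $\Tr V$. The expected square of the second is $\Tr V/b$.
\end{proof}

\begin{lemma}[Dual error controls the primal gradient]\label{lem:dual}
Fix $Y\in\B_Y$ and let $\psi=\Phi-f(\cdot,Y)$. Then, for all $X$ and $H$,
\[
\|\nabla\psi(X)\|_*\le\min\{\sqrt{2L\psi(X)},\,2L\},\qquad
\sqrt{\psi(X+H)}\le\sqrt{\psi(X)}+\sqrt{L/2}\,\|H\|_\op.
\]
\end{lemma}

\begin{proof}
Since $\Phi$ is smooth and $f(\cdot,Y)$ is convex,
\[
0\le\psi(X+H)\le\psi(X)+\langle\nabla\psi(X),H\rangle+\tfrac L2\|H\|_\op^2.
\]
Minimizing over $H$ gives $\|\nabla\psi(X)\|_*^2\le2L\psi(X)$. Substituting this back gives the second claim. Applied to a maximizer $Y^*$ at $X$, it also shows that $\nabla\Phi(X)=\nabla_Xf(X,Y^*)$. Hence $\|\nabla\psi(X)\|_*\le L\|Y^*-Y\|_\op\le2L$.
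\end{proof}

Next we define two penalties on $\R^n$. Fix $p\ge4$ with $n\le e^{p/2}$, and an integer $m\ge1$. Define the windows $W_i=\{im+1,\dots,(i+2)m\}\cap[n]$ for $0\le i<n/m$. Put
\[
P(w)=\frac12\|w_+\|_p^2,\qquad Q(w)=\frac1{4m}\Big(\sum_i\|(w_+)_{W_i}\|_2^p\Big)^{2/p}.
\]

\begin{lemma}[Penalties]\label{lem:pen}
The functions $P$ and $Q$ are convex and $3p$-smooth in $\|\cdot\|_\infty$. Their gradients are nonnegative, depend only on $w_+$, and vanish outside the support of $w_+$. Moreover:
\begin{itemize}
\item[(a)] $\max_jw_j\le\|\nabla P(w)\|_1$.
\item[(b)] If $w_+$ is supported on $m$ consecutive indices, then $\partial_jQ(w)\ge w_j/(6m)$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Both functions have the form $F(w_+)$, where $F(w)=\|w\|_\W^2/(2M)$ and $\|w\|_\W^p=\sum_{W\in\W}\|w_W\|_2^p$. Here $\W$ covers $[n]$ by at most $n$ sets of size at most $M$, with $M=1$ for $P$ and $M=2m$ for $Q$. The norm $\|\cdot\|_\W$ is monotone in the absolute values of the coordinates, so $F(w_+)$ is convex.

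The function $F$ is $C^1$. For $w\ne0$, concavity of $s\mapsto s^{2/p}$ and H\"older's inequality give
\[
\nabla^2F(w)[h,h]\le\frac{p-1}M\sum_W\Big(\frac{\|w_W\|_2}{\|w\|_\W}\Big)^{p-2}\|h_W\|_2^2
\le\frac{p-1}M\|h\|_\W^2\le p\,n^{2/p}\|h\|_\infty^2\le3p\|h\|_\infty^2.
\]
Since $(w+h)_+\le|w_++h|$ coordinatewise,
\[
F((w+h)_+)\le F(w_++h)\le F(w_+)+\langle\nabla F(w_+),h\rangle+\tfrac{3p}2\|h\|_\infty^2.
\]
So the convex function $F(w_+)$ is $3p$-smooth, with gradient $\nabla F(w_+)$. This gradient is zero if $w_+=0$, and otherwise
\[
\partial_jF(w_+)=\frac{(w_j)_+}M\sum_{W\ni j}\Big(\frac{\|(w_+)_W\|_2}{\|w_+\|_\W}\Big)^{p-2}.
\]
For (a), use $\|w_+\|_\infty^2\le\|w_+\|_p^2=\langle\nabla P(w),w_+\rangle\le\|\nabla P(w)\|_1\|w_+\|_\infty$. In (b), the support lies inside one window and meets at most three. The summand for the window containing it is therefore at least $3^{-(p-2)/p}\ge1/3$.
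\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Let $\tau=\sigma/\sqrt B$, $\Delta_t=\Phi(X_t)-f(X_t,Y_t)$ and $e^Z_t=\|G^Z_t-\nabla_Zf(X_t,Y_t)\|_*$. Lemma~\ref{lem:batch} gives $\E e^Z_t\le\xi+\tau\beta_t$. If $\sigma=0$, this also holds with $b_t=1$. All iterates are feasible, and the two steps have lengths at most $2\alpha_t$ and $2\beta_t$.

\paragraph{Upper Bound for the Dual Error.}
Smoothness, \eqref{eq:orth} with $W$ a maximizer at $X_t$, and concavity give
\[
\Delta_t':=\Phi(X_t)-f(X_t,Y_{t+1})\le(1-\beta_t)\Delta_t+2\beta_te^Y_t+2L\beta_t^2.
\]
By Lemma~\ref{lem:dual}, Young's inequality and $\alpha_t^2=\beta_t^3$,
\[
\Delta_{t+1}\le\big(\sqrt{\Delta_t'}+\sqrt{2L}\,\alpha_t\big)^2\le(1+\beta_t/4)\Delta_t'+10L\beta_t^2.
\]
With $M=150L+30\tau$, we obtain
\[
\E\Delta_{t+1}\le(1+\beta_t/4)(1-\beta_t)\,\E\Delta_t+\tfrac52\beta_t\xi+\tfrac M{12}\beta_t^2.
\]
We claim that $\E\Delta_t\le4\xi+M\beta_t$ for $t\ge2$. The case $t=2$ holds because $\beta_1=1$. The induction step follows from
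\[
(1+\beta_t/4)(1-\beta_t)\le1-\tfrac34\beta_t,\qquad
\beta_{t+1}\ge\beta_t\big(1-\tfrac2{3t}\big)\ge\beta_t\big(1-\tfrac23\beta_t\big).
\]

\paragraph{Upper Bound for the Primal Error.}
Let $d_t=\|G^X_t-\nabla\Phi(X_t)\|_*$. Lemma~\ref{lem:dual} and Jensen's inequality give
\[
\E d_t\le\xi+\tau\beta_t+\sqrt{8L\xi}+\sqrt{2LM}\,t^{-1/3}\qquad(t\ge1),
\]
where the case $t=1$ uses $2L\le\sqrt{2LM}$. Smoothness of $\Phi$, \eqref{eq:orth} with $-W$ a minimizer, and convexity give
\[
\Phi(X_{t+1})-\Phi_*\le(1-\alpha_t)(\Phi(X_t)-\Phi_*)+2\alpha_td_t+2L\alpha_t^2.
\]
Multiply by $t$ and sum over $t\le T$. Since $\alpha_t,\beta_t\le t^{-1/3}$ and $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$,
\[
\E\,\Phi(X_{T+1})-\Phi_*\le2\xi+6\sqrt{L\xi}+3\big(L+\tau+\sqrt{2LM}\big)T^{-1/3}.
\]
Finally, $\sqrt{2LM}\le18(L+\tau)$ and $\sum_{t\le T}b_t\le T+BT^{7/3}$. \qed

\section{The Hard Function}\label{sec:hard}

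Fix $\theta$, $p$ and an integer $n$ such that
\begin{equation}\label{eq:par}
0<\theta\le\tfrac1{100},\qquad p\ge4,\qquad 1/\theta\le n\le e^{p/2}.
\end{equation}
Set $\delta=1/(10n)$, $\ell=66p/\theta$ and $m=\lceil20\theta n\rceil+3\le24\theta n$. For $x,y,u,v\in\R^n$, define
\begin{align}
A(x,u)&=\frac1\theta\big[P(u-x)+P(u-2x)+Q(u-2x)\big],\notag\\
\Gamma(u,v)&=\frac12(u_1-1)^2+\sum_{j<n}v_j(u_j-u_{j+1})+v_nu_n-\frac12v_n^2+\delta\sum_{j\le n}(u_j-v_j),\notag\\
g(x,y)&=\inf_u\sup_v\mathcal L,\qquad \mathcal L:=A(x,u)-A(y,v)+\Gamma(u,v).\label{eq:g}
\end{align}
The variables $u,v$ are internal, and the oracle never reports them. Write $\pi=\nabla_uA(x,u)\ge0$ and $\rho=\nabla_vA(y,v)\ge0$. With the conventions
\[
v_0=1-u_1,\qquad u_{n+1}=v_n,
\]
the pair $(u,v)$ is a saddle point of $\mathcal L$ if and only if
\begin{equation}\label{eq:kkt}
v_{j-1}-v_j=\pi_j+\delta,\qquad u_j-u_{j+1}=\rho_j+\delta\qquad(j\in[n]).
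\end{equation}

\begin{lemma}[Regularity]\label{lem:reg}
A saddle point $(u,v)$ exists for every $(x,y)$. The function $g$ is convex--concave and $C^1$, with $\nabla_xg=\nabla_xA(x,u)$ and $\nabla_yg=-\nabla_yA(y,v)$. In particular,
\begin{equation}\label{eq:sign}
0\le-\partial_{x_j}g\le2\pi_j,\qquad 0\le\partial_{y_j}g\le2\rho_j.
\end{equation}
If $\Delta$ denotes the difference between values at two points, then
\begin{equation}\label{eq:lip}
\|\Delta\nabla_xg\|_1^2+\|\Delta\nabla_yg\|_1^2\le\ell^2\big(\|\Delta x\|_\infty^2+\|\Delta y\|_\infty^2\big).
\end{equation}
\end{lemma}

\begin{proof}
A continuous convex--concave function has a saddle point if it is coercive in $u$ for one value of $v$, and its negative is coercive in $v$ for one value of $u$ \citep[Ch.~VI, Prop.~2.2]{et}. Take $v_j=-2j$. Then $\Gamma$ is a strictly convex quadratic in $u_1$ and has a negative coefficient on every other $u_j$. Since $A(x,u)\ge\|(u-x)_+\|_\infty^2/(2\theta)$, the function $\mathcal L$ is coercive in $u$. The choice $u_j=-2j$ makes $-\mathcal L$ coercive in $v$ in the same way.

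The function $\mathcal L$ is jointly convex in $(x,u)$ and jointly concave in $(y,v)$. As $g=\min_u\sup_v\mathcal L=\max_v\inf_u\mathcal L$, it follows that $g$ is convex--concave. Let $a=\nabla_xA(x,u)$ and $b=\nabla_yA(y,v)$ at a saddle point. Joint convexity and $\nabla_u\mathcal L=0$ give
\[
g(x',y)\ge\inf_{u'}\mathcal L(x',u';y,v)\ge g(x,y)+\langle a,x'-x\rangle.
\]
So $a$ is a subgradient in $x$. Likewise, $-b$ is a supergradient in $y$.

By Lemma~\ref{lem:pen}, $A$ is smooth in the $\ell_\infty$ norm of $(x,u)$, with constant $(3p/\theta)(4+9+9)=\ell$. A convex function that is $\ell$-smooth in a norm has a gradient that is $1/\ell$-cocoercive in the dual norm \citep[Thm.~2.1.5]{nes}. Therefore
\[
\frac{\|\Delta a\|_1^2+\|\Delta b\|_1^2}\ell\le\langle\Delta a,\Delta x\rangle+\langle\Delta b,\Delta y\rangle+\langle\Delta\pi,\Delta u\rangle+\langle\Delta\rho,\Delta v\rangle.
\]
Because $\pi=-\nabla_u\Gamma$ and $\rho=\nabla_v\Gamma$, the last two terms sum to $-(\Delta u_1)^2-(\Delta v_n)^2\le0$. The Cauchy--Schwarz inequality now gives \eqref{eq:lip} for $(a,-b)$. A convex function with a continuous selection of subgradients is differentiable, so $(a,-b)=\nabla g$. Finally, \eqref{eq:sign} follows from the form of $A$ and from $\nabla P,\nabla Q\ge0$.
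\end{proof}

\begin{lemma}[The last coordinate is needed]\label{lem:gap}
For every $x$, $\max_{\|y\|_\infty\le1}g(x,y)=g(x,\one)$. If $x_n\le\delta$, then $g(x,\one)-g(\one,\one)\ge1/10$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:sign}. To bound $g(x,\one)$ from below, take $v_j=1-j\delta$ for $j<n$, and $v_n=-n\delta=-0.1$. Then $A(\one,v)=0$, and for every $u$,
\[
\mathcal L\ge\Big[\frac{(u_1-1)^2}2+u_1\Big]+\Big[\frac{(u_n-x_n)_+^2}{2\theta}-u_n\Big]-0.005-0.1\ge\frac12-x_n-\frac\theta2-0.105.
\]
So $g(x,\one)\ge0.39-x_n$. To bound $g(\one,\one)$ from above, take $u_j=\frac12-(j-1)\delta$. Then $A(\one,u)=0$, and for every $v$,
\[
\mathcal L\le0.125+0.4\,v_n-\tfrac12v_n^2+0.05\le0.255.
\]
The claim follows because $\delta\le10^{-3}$.
\end{proof}

The next lemma is the core of the paper. It bounds how much a query can reveal beyond the coordinates that it already uses.

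\begin{lemma}[Gradient tail]\label{lem:tail}
Let $0\le k\le n$, and suppose that $|x_j|,|y_j|\le\delta/8$ for all $j>k$. Put
\[
\mathcal T(h)=\sum_{j>k+h}\big(|\partial_{x_j}g(x,y)|+|\partial_{y_j}g(x,y)|\big).
\]
\begin{itemize}
\item[(a)] $\mathcal T(0)\le3$, and $\mathcal T(h)\le\min\{8\theta,\ 1500\,n\theta^4/h\}$ for every integer $h\ge2$.
\item[(b)] If $n\le1/(50\theta^2)$, then $\mathcal T(2)=0$. Moreover, $g$ and $\nabla g$ do not change when $x_j,y_j$ are set to zero for all $j>k+2$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a saddle point $(u,v)$. Let $J$ be the largest $j\in[n]$ with $\max\{u_j,v_j\}>-\delta/4$, and let $J=0$ if there is none. For $j>\max\{J,k\}$, the numbers $u_j-x_j$, $u_j-2x_j$, $v_j-y_j$ and $v_j-2y_j$ are nonpositive, so $\pi_j=\rho_j=0$. They stay nonpositive if $x_j,y_j$ are set to zero. This change therefore preserves \eqref{eq:kkt}, the value and the gradient. Consequently, all claims hold if $J\le k$, and all claims except the bound on $\mathcal T(0)$ hold if $J\le k+2$.

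\paragraph{Step 1: Summing from the End.}
Assume that $J>k$. For $j>J$, both differences in \eqref{eq:kkt} equal $\delta$. Since $u_{n+1}=v_n$, this gives $u_{J+1}=v_J=:\omega$. We claim that $\omega>-5\delta/4$. This is clear if $v_J>-\delta/4$. Otherwise $\rho_J=0$ and $u_J>-\delta/4$, so $\omega=u_J-\delta>-5\delta/4$.

Let $\Pi_j=\sum_{i>j}\pi_i$ and $R_j=\sum_{i\ge j}\rho_i$. Summing \eqref{eq:kkt} gives, for $j\le J$,
\begin{equation}\label{eq:sum}
v_j\ge\Pi_j+\big(J-j-\tfrac54\big)\delta,\qquad u_j\ge R_j+\big(J-j-\tfrac14\big)\delta,
\end{equation}
where the first inequality includes $j=0$. As $v_0+u_1=1$, we get $\Pi_0+R_1\le1+(\frac52-2J)\delta$. With \eqref{eq:sign}, this proves $\mathcal T(0)\le3$.

From now on, assume that $J\ge k+3$. Then $\Pi_0+R_1\le1$.

\paragraph{Step 2: Active Indices.}
Call $j$ \emph{$x$-active} if $u_j>2x_j$, and \emph{$y$-active} if $v_j>2y_j$. Lemma~\ref{lem:pen}(a) gives
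\[
u_j-x_j\le\|\nabla P(u-x)\|_1\le\theta\,\Pi_0\le\theta,
\]
and likewise $v_j-y_j\le\theta$. Writing $u_j=2(u_j-x_j)-(u_j-2x_j)$, and similarly for $v_j$, we obtain
\begin{equation}\label{eq:pin}
u_j<2\theta\ \text{ if $j$ is $x$-active},\qquad v_j<2\theta\ \text{ if $j$ is $y$-active}.
\end{equation}
No index above $J$ is active. By \eqref{eq:sum} and \eqref{eq:pin}, every active index satisfies $J-j<20\theta n+\frac54$. So the active indices lie among $m$ consecutive ones, and Lemma~\ref{lem:pen}(b) yields
\begin{equation}\label{eq:sink}
\pi_j\ge\frac{u_j-2x_j}{6m\theta},\qquad\rho_j\ge\frac{v_j-2y_j}{6m\theta}.
\end{equation}
Since $k+1\le J-2$, \eqref{eq:sum} gives $u_{k+1},v_{k+1}\ge3\delta/4$. Thus $k+1$ is both $x$-active and $y$-active. Hence
\[
\mathcal T(2)\le2(\Pi_{k+1}+R_{k+1})\le2(v_{k+1}+u_{k+1})\le8\theta.
\]

\paragraph{Step 3: One Player Leaks Only $\mathcal O(\theta^2)$.}
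Let $i\le k+1$ be the first index that is active for either player.

\emph{Case A: $i$ is $x$-active.} The vector $\nabla P(v-2y)$ is supported on $y$-active indices, which are all at least $i$. By Lemma~\ref{lem:pen}(a), \eqref{eq:sum} and \eqref{eq:pin},
\[
v_{k+1}-2y_{k+1}\le\|\nabla P(v-2y)\|_1\le\theta R_i\le\theta u_i\le2\theta^2.
\]

\emph{Case B: $i$ is not $x$-active.} Then $i$ is $y$-active, and all $x$-active indices exceed $i$. In the same way,
\[
u_{k+1}-2x_{k+1}\le\|\nabla P(u-2x)\|_1\le\theta\,\Pi_i\le\theta v_i\le2\theta^2.
\]

By \eqref{eq:sum}, $\Pi_{k+1}\le2\theta^2$ in Case A, and $R_{k+1}\le2\theta^2$ in Case B. In both cases $(J-k-\frac94)\delta\le2\theta^2+\delta/4$, so
\begin{equation}\label{eq:J}
3\le J-k\le\tfrac52+20n\theta^2.
\end{equation}
This is impossible if $n\le1/(50\theta^2)$. In that case $J\le k+2$, which proves (b).

\paragraph{Step 4: The Other Leak Decays.}
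Let $h\ge2$. We may assume that $k+h\le J-1$, since otherwise $\mathcal T(h)=0$.

In Case A, \eqref{eq:sum} gives $u_j-2x_j\ge R_{k+h}$ for $k+2\le j\le k+h$. Summing \eqref{eq:sink} over these $j$ gives
\[
\frac{(h-1)R_{k+h}}{6m\theta}\le\Pi_{k+1}\le2\theta^2.
\]
In Case B, \eqref{eq:sum} gives $v_j-2y_j\ge\Pi_{k+h}$ for $k+1\le j\le k+h-1$, and so
\[
\frac{(h-1)\Pi_{k+h}}{6m\theta}\le R_{k+1}\le2\theta^2.
\]
In both cases,
\[
\Pi_{k+h}+R_{k+h}\le2\theta^2+\frac{24m\theta^3}h\le2\theta^2+\frac{576\,n\theta^4}h.
\]
By \eqref{eq:J}, $20n\theta^2\ge\frac12$ and $h\le\frac32+20n\theta^2\le80n\theta^2$. Hence $2\theta^2\le160\,n\theta^4/h$. With \eqref{eq:sign}, we get $\mathcal T(h)\le1472\,n\theta^4/h$. Since also $\mathcal T(h)\le\mathcal T(2)\le8\theta$, this proves (a).
\end{proof}

\section{Proof of Theorems~\ref{thm:exact}, \ref{thm:noise} and \ref{thm:bias}}

Let $\gamma=20\epsilon$. Given $p$, set
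\begin{equation}\label{eq:theta}
\theta=66p\gamma/L=1320\,p\epsilon/L,
\end{equation}
so that $\gamma\ell=L$. Assume \eqref{eq:par}, which we check in each application.

\paragraph{Embedding into Matrices.}
Use square matrices of size $nD$, and split the diagonal into $n$ blocks of length $D$. Let $U_j$ and $V_j$ be diagonal matrices with independent uniform entries $\pm1/D$ on block $j$, and zeros elsewhere. Define
\[
x_j=\langle U_j,X\rangle,\qquad y_j=\langle V_j,Y\rangle,\qquad f(X,Y)=\gamma\,g(x,y).
\]
We have $\|x\|_\infty\le\|X\|_\op$ and $\|\sum_jw_jU_j\|_*=\|w\|_1$, and the same holds for the dual variable. So Lemma~\ref{lem:reg} gives Assumption~\ref{a1}. The matrices $X^\circ=D\sum_jU_j$ and $Y^\circ=D\sum_jV_j$ are feasible and correspond to $x=y=\one$. By Lemma~\ref{lem:gap}, $\Phi=f(\cdot,Y^\circ)$. Thus Assumption~\ref{a2} holds, and
\begin{equation}\label{eq:gap}
x_n\le\delta\quad\Longrightarrow\quad\Phi(X)-\Phi_*\ge2\epsilon.
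\end{equation}

\paragraph{Truncated Gradients.}
Let $\eta=\min\{\delta/8,\theta^4/(2\ell)\}$. For a query with coordinates $z=(x,y)$, let $k$ be the largest $j$ with $\max\{|x_j|,|y_j|\}>\eta$, or $0$ if there is none. Let $[\,\cdot\,]_{\le j}$ set all coordinates with index above $j$ to zero, for both players. Put
\[
H_h=\big[\nabla g([z]_{\le k+h})\big]_{\le k+h}.
\]
For $h\ge n$, we have $H_h=\nabla g(z)$. By \eqref{eq:lip}, truncating $z$ changes the gradient by at most $2\ell\eta\le\theta^4$ in the $\ell_1$ norm. Lemma~\ref{lem:tail}(a) therefore gives
\begin{equation}\label{eq:H}
\|H_0-\nabla g(z)\|_1\le3+\theta^4,\qquad
\|H_h-\nabla g(z)\|_1\le\min\Big\{9\theta,\frac{1501\,n\theta^4}h\Big\}\quad(h\ge2).
\end{equation}
To \emph{answer with} a vector $(w,w')\in\R^{2n}$ means to return $\gamma(\sum_jw_jU_j,\sum_jw_j'V_j)$. Answering with $\nabla g(z)$ returns $\nabla f$.

\begin{lemma}[Hiding]\label{lem:hide}
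Suppose that at each query the oracle draws an independent copy of a nonnegative integer variable $K$. Suppose that its answer is determined by $K$, the query, the index $k$, and $(U_j,V_j)_{j\le k+K}$. Let $N\,\E K\le n/4$ and $D\ge2\eta^{-2}\ln(48n(N+1))$. Then every algorithm with $N$ queries has $\E\,\Phi(\widehat X)-\Phi_*>\epsilon$ for some choice of the signs.
\end{lemma}

\begin{proof}
Regard $(\widehat X,0)$ as query $N+1$. Condition on the algorithm's randomness and on the draws $K_1,\dots,K_N$. Let $s_i=K_1+\dots+K_i$ and $s_0=0$. Consider a simulated run in which the index $k$ of query $i+1$ is computed using only the coordinates $j\le s_i$. By induction, simulated query $i+1$ depends only on $(U_j,V_j)_{j\le s_i}$.

The diagonal entries of a query lie in $[-1,1]$. By Hoeffding's inequality, each coordinate of simulated query $i+1$ with index above $s_i$ exceeds $\eta$ in absolute value with probability at most $2e^{-D\eta^2/2}$. By a union bound, with probability at least $11/12$ this never happens. On that event, the real and simulated runs coincide.

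Markov's inequality gives $\Pr(s_N\ge n)\le1/4$. So, with probability at least $2/3$, the output has $|x_n|\le\eta$. By \eqref{eq:gap}, the expected error, averaged over the signs, is at least $4\epsilon/3$.
\end{proof}

Except in the proof of Theorem~\ref{thm:bias}(ii), we take $p=10\Lambda$, so that $\theta=13200\,\Lambda\epsilon/L$. For small $c_0$, we then have $\theta\le1/100$, $p\ge4$ and $\theta^{-5}\le(L/\epsilon)^5=e^{p/2}$. Thus \eqref{eq:par} holds whenever $1/\theta\le n\le\theta^{-5}$.

\subsection{Proof of Theorem~\ref{thm:exact}}

Take $n=\lfloor1/(50\theta^2)\rfloor\ge1/\theta$. By Lemma~\ref{lem:tail}(b), $\nabla g(z)=H_2$ and $g(z)=g([z]_{\le k+2})$. So the exact value-and-gradient oracle satisfies Lemma~\ref{lem:hide} with $K\equiv2$. More than $n/8=\Omega(L^2/(\epsilon^2\Lambda^2))$ queries are therefore needed. The size $nD$ can be taken polynomial in $L/\epsilon$. \qed

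\subsection{Proof of Theorem~\ref{thm:noise}}

For the upper bound, apply Theorem~\ref{thm:upper} with $B=\sigma^2/L^2$ and $T=\lceil(120L/\epsilon)^3\rceil$. This takes $\mathcal O(L^3/\epsilon^3+L^5\sigma^2/\epsilon^7)$ queries. The second term dominates when $\sigma\ge\epsilon^2/L$.

For the lower bound, set
\[
I=\lceil5\log_2(1/\theta)\rceil,\qquad S=\frac\sigma{233\,I\gamma},\qquad q=\min\{1,S^{-2}\},\qquad n=\lfloor qS^2\theta^{-5}\rfloor.
\]
Here $I=\mathcal O(\Lambda)$ and $qS^2=\min\{S^2,1\}$. For small $c_0$, we have $S\ge\epsilon/(4660\,IL)\ge2\theta^2$. Hence $1/\theta\le n\le\theta^{-5}\le2^I$.

Let $h_0=0$, and let $h_i=2^i$ for $1\le i\le I$. Draw $K\in\{h_0,\dots,h_I\}$ with $\Pr(K\ge h_i)=q_i:=q\,2^{1-i}$ for $i\ge1$. Answer with
\[
\widehat H=H_0+\sum_{i=1}^I\frac{\mathbb I\{K\ge h_i\}}{q_i}\,(H_{h_i}-H_{h_{i-1}}).
\]
This answer is unbiased, because $H_{h_I}=\nabla g(z)$. It satisfies the hypothesis of Lemma~\ref{lem:hide}, and $\E K\le\sum_ih_iq_i=2qI$.

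It remains to check the noise bound. The noise matrices are diagonal, so the trace in Assumption~\ref{a3} is at most $\gamma$ times the sum of the standard deviations of the coordinates of $\widehat H$. By Minkowski's inequality, this sum is at most
\[
\sum_{i=1}^I\sqrt{\frac{1-q_i}{q_i}}\;\|H_{h_i}-H_{h_{i-1}}\|_1.
\]
For $i=1$, the square root is at most $S$, and the norm is at most $4$ by \eqref{eq:H}. For $i\ge2$, we bound the minimum in \eqref{eq:H} by the geometric mean:
\[
\|H_{h_i}-H_{h_{i-1}}\|_1\le2\sqrt{9\cdot1501\,n\theta^5\,2^{1-i}}\le233\,S\sqrt{q_i}.
\]
The trace is thus at most $233\,IS\gamma=\sigma$. By Lemma~\ref{lem:hide}, the number of queries must exceed
\[
\frac n{8qI}\ge\frac{S^2}{16\,I\theta^5}=\Omega\Big(\frac{L^5\sigma^2}{\epsilon^7\Lambda^8}\Big).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Both lower bounds use the deterministic oracle that answers with $H_2$. By Lemma~\ref{lem:hide}, it forces more than $n/8$ queries. By \eqref{eq:H}, its bias is at most $\gamma\min\{9\theta,751\,n\theta^4\}$.

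(i) If $\xi/(751\gamma\theta^4)\le\theta^{-2}$, the lower bound follows from Theorem~\ref{thm:exact}. Otherwise, take $n=\lfloor\xi/(751\gamma\theta^4)\rfloor$, which lies in $[1/\theta,\theta^{-5}]$. The bias is at most $\xi$, and $n=\Omega(L^4\xi/(\epsilon^5\Lambda^4))$. For the upper bound, note that $6\sqrt{L\xi}+2\xi\le\epsilon/2$, and apply Theorem~\ref{thm:upper} with $b_t\equiv1$ and $T=\lceil(120L/\epsilon)^3\rceil$.

(ii) Take $p=L\xi/(237600\,\epsilon^2)$ and $n=\lfloor e^{p/2}\rfloor$. By \eqref{eq:theta}, $\theta=\xi/(180\epsilon)\le1/100$, and the bias is at most $9\gamma\theta=\xi$. If $C$ is large enough, then $p\ge10\Lambda$. This gives $n\ge L/\epsilon\ge1/\theta$, so \eqref{eq:par} holds. More than $n/8\ge e^{p/4}$ queries are needed. \qed

\end{document}
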